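# Step Length Control on Ridge Functions: Long Search Paths and Cooled Isolation Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves performance laws for the isotropic $(\mu/\mu,\lambda)$-ES on ridge functions with topology parameter $\alpha$. For cumulative step length adaptation we treat cumulation parameters proportional to $1/N$, a case left open by Arnold and MacLeod. The law holds for $\alpha>1$ in high dimension $N$, with high probability over $\exp(N^{1/20})$ steps, if the damping exceeds its usual value by a sufficiently large constant factor. Without noise, one cumulation setting achieves at least 80% of the optimal stationary progress rate for all $\alpha\ge2$; the previous figure is 50%. For $\alpha>2$, a setting tuned to $\alpha$ and the noise strength attains the optimum, provided that under strong noise the initial step length is large enough. For $\alpha\ge2$ and $N\to\infty$, no rule for the step length of a single population does better in expectation. In contrast, a hierarchically organised strategy that reduces its step length within growing isolation periods almost surely reaches fitness $\exp(\Omega(t/\log^4t))$ after $t$ steps, for all $\alpha\ge1$ and $N\ge2$.

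**Keywords:** evolution strategies, cumulative step length adaptation, hierarchically organised strategies, ridge functions, noise.

## 1 Introduction

On a ridge, short steps keep an evolution strategy close to the crest, while long steps carry it forward. Ridge functions therefore test whether a step length rule can give up immediate gains for lasting progress.

Strategies with constant step length have been analysed on ridges by Oyman and Beyer (2000) and Beyer (2001). Cumulative step length adaptation is treated by Arnold and Beyer (2006) and Arnold (2006), self-adaptation by Meyer-Nieberg (2007), and hierarchically organised strategies on the sharp ridge by Beyer and Hellwig (2012). The closest work is the comparison by Arnold and MacLeod (2006). In their normalisation, cumulative adaptation with cumulation parameter $c=1/\sqrt N$ has progress rate $1-\sigma_\epsilon^{*2}/4$. It achieves half of the optimal rate on the noise-free parabolic ridge, and it stalls at noise strength $\sigma_\epsilon^*=2$. They note that smaller $c$ helps under noise, but that the case $c\propto1/N$ has not been analysed. Their best strategy is hierarchically organised and approaches the optimal stationary rate as its isolation periods grow.

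Those analyses rely on approximations, such as replacing random variables by their means. Proofs exist for cumulative adaptation on linear functions (Chotard et al., 2012). For adaptation without cumulation, they exist on smooth scaling-invariant functions (Touré et al., 2023) and near nondegenerate minima (Gissler, 2026). None of these settings includes ridges with $\alpha>1$.

We analyse the random process itself and obtain three theorems. The first two concern large $N$, with the population size and the normalised noise strength fixed.

- Theorem 1 gives the performance law for $c\propto1/N$, with sufficiently large damping and over a long finite horizon. It also proves the law of Arnold and MacLeod for their own parameter settings. Corollary 1 derives the improved progress rates and noise thresholds.
- Theorem 2 shows for $\alpha\ge2$ that the optimal stationary rate asymptotically bounds the expected fitness gain of every step length rule for one population.
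- Theorem 3 shows that selection between populations can replace linear growth of the fitness by almost exponential growth, in any dimension.

Section 2 fixes the notation and examines single steps. Sections 3, 4, and 5 prove the three theorems. Section 6 collects the findings and their limitations.

## 2 Preliminaries

The setting and the normalisations are those of Arnold and MacLeod (2006). This section recalls them and supplies error bounds for their single step formulas.

### 2.1 Basic Strategy and Ridge Functions

The task is to maximise

$$f(\mathbf x)=x_1-dR^\alpha,\qquad R=\|\mathbf x_\perp\|,\qquad \mathbf x_\perp=(0,x_2,\dots,x_N),\tag{1}$$

where $d>0$ and $\alpha\ge1$. Each evaluation is perturbed by $\sigma_\epsilon z_\epsilon$, with an independent standard normal $z_\epsilon$.

Fix $1\le\mu<\lambda$. A step of the $(\mu/\mu,\lambda)$-ES draws $\lambda$ independent standard normal vectors $\mathbf z$ and evaluates the offspring $\mathbf y=\mathbf x+\sigma\mathbf z$. It then moves to $\mathbf x'=\mathbf x+\sigma\bar{\mathbf z}$, where $\bar{\mathbf z}$ is the average of the $\mu$ vectors with the best observed fitness. A prime on a state variable denotes its value after the step.

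Let $\mathbf e_1$ be the direction of the ridge axis, and put $\mathbf e_A=-\mathbf x_\perp/R$ and $z_A=\mathbf z\cdot\mathbf e_A$. The progress coefficient $\bar c=c_{\mu/\mu,\lambda}>0$ is the expected average of the $\mu$ largest of $\lambda$ independent standard normal variables.

The vector $\bar{\mathbf z}$ is one of $\binom\lambda\mu$ subset averages, each distributed as $\mathbf z/\sqrt\mu$. Hence, for every function $g\ge0$,

$$\mathrm E\,g(\bar{\mathbf z})\le\binom\lambda\mu\,\mathrm E\,g(\mathbf z/\sqrt\mu).\tag{2}$$

### 2.2 Normalisations

Let $\alpha>1$. Multiplying all lengths and fitness values by $(\alpha d)^{1/(\alpha-1)}$ turns Eq. (1) into $f=x_1-\varrho^\alpha/\alpha$, where $\varrho$ is the rescaled distance from the axis. We use these units through Section 4. Put

$$\eta=\frac{\mu\bar c^2}{N},\qquad \sigma^*=\frac{\bar c\,\sigma}{\eta},\qquad \nu=\sigma^*_\epsilon=\frac{\bar c\,\sigma_\epsilon}{\eta}.$$

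Step $t$ occurs at normalised time $\tau=\eta t$, and the normalised progress rate is the gain in $x_1$ per unit of $\tau$. We abbreviate

$$r=\log\varrho,\qquad u=\frac{\sigma^*}{\varrho},\qquad w=\varrho^{2(\alpha-1)},\qquad a=\frac{\alpha}{\alpha-1},$$

$$S=\sqrt{\sigma^{*2}(1+w)+\nu^2},\qquad q=\frac{\sigma^*}{S},\qquad p=\varrho^{\alpha-1}q.$$

As $N$ grows, $\alpha,\mu,\lambda,\nu$ remain fixed. Constants, written $C$ or implied by $O(\cdot)$, may depend on fixed quantities but not on $N$.

### 2.3 Single Step Performance

Write $|X|_j=(\mathrm E|X|^j)^{1/j}$. The first lemma applies to steps of any length.

**Lemma 1.** *Let $\hat\varrho^2=\varrho^2+(N-1)\sigma^2/\mu$. For each fixed $j\ge1$ and large $N$, uniformly in $\varrho$ and $\sigma$,*

$$|\hat\varrho/\varrho'|_j\le C,\qquad |\varrho'^2/\hat\varrho^2-1|_j+|\log(\varrho'/\hat\varrho)|_j\le C\sigma/\hat\varrho .$$

*With $\mu$ replaced by 1, the same holds for the distance of a single offspring.*

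*Proof.* By Eq. (2) we may ignore selection. Put $n=N-1$, $s=\sigma^2/(\mu\hat\varrho^2)$, and $Y=\varrho'^2/\hat\varrho^2$. Gaussian moment bounds give

$$|Y-1|_j\le C(\sigma\varrho+\sigma^2\sqrt N)/\hat\varrho^2\le C\sigma/\hat\varrho.$$

For $\theta\ge0$, the inequality $1+x\le e^x$ gives

$$\mathrm Ee^{-\theta Y}=(1+2\theta s)^{-n/2}\exp\Big(-\frac{\theta(1-ns)}{1+2\theta s}\Big)\le(1+2\theta/n)^{-n/2}.$$

Integrating against $\theta^{j-1}$ shows that $\mathrm EY^{-j}\le\mathrm E(\chi^2_n/n)^{-j}\le C$. Finally, use $|\log Y|\le|Y-1|(1+1/Y)$ and the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *The vector $\mathrm E\bar{\mathbf z}$ lies in the span of $\mathbf e_1$ and $\mathbf e_A$. For fixed $K$, uniformly over all states with $\varrho>0$ and $u\le K$,*

$$\mathrm E\bar z_1=\bar cq+O(N^{-1/5}),\quad \mathrm E\bar z_A=\bar cp+O(N^{-1/5}),\quad \mu\,\mathrm E\|\bar{\mathbf z}\|^2=N+O(N^{3/10}),\tag{3}$$

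$$\mathrm E[r'-r]=\eta\big(u^2/2-up+O(N^{-1/5})\big),\qquad \mathrm E(r'-r)^2=O(N^{-2}).\tag{4}$$

*Proof.* The first claim follows from rotational symmetry.

Let $\zeta=\sigma/\varrho=u\eta/\bar c=O(1/N)$. With probability $1-O(1/N)$, all offspring satisfy $|z_A|\le\log N$ and $|\|\mathbf z_\perp\|^2-N|\le\sqrt N\log N$. On that event, expand

$$\|\mathbf y_\perp\|^\alpha=\varrho^\alpha(1-2\zeta z_A+\zeta^2\|\mathbf z_\perp\|^2)^{\alpha/2}.$$

Up to a term common to all offspring, the observed fitness times $q/\sigma$ equals

$$qz_1+pz_A+(\nu/S)z_\epsilon+O(N^{-1/2}\log N).$$

The linear part is standard normal. Ranking by it therefore selects the same offspring, except with probability $O(N^{-1/2}\log N)$.

Under the linear ranking, selection affects only one direction of $(\mathbf z,z_\epsilon)$. The three means in Eq. (3) are then $\bar cq$, $\bar cp$, and $N+O(1)$. Under either ranking, $\bar z_1$, $\bar z_A$, and $(\mu\|\bar{\mathbf z}\|^2-N)/\sqrt N$ have bounded second moments by Eq. (2). The Cauchy–Schwarz inequality yields Eq. (3).

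Next,

$$2(r'-r)=\log(1+\omega),\qquad \omega=-2\zeta\bar z_A+\zeta^2\|\bar{\mathbf z}_\perp\|^2.\tag{5}$$

Here $|\omega|_j=O(1/N)$ and $|\log(1+\omega)-\omega|\le\omega^2/(1+\omega)$. Since $1/(1+\omega)\le\hat\varrho^2/\varrho'^2$, Lemma 1 and Eq. (3) give Eq. (4). ∎

### 2.4 Optimal Stationary Performance

The leading drift in Eq. (4) vanishes when $u=2p$, that is, when $S=2\varrho^\alpha$. The mutation strength and the progress rate $\sigma^*q$ are then given by

$$\sigma^{*2}=\frac{4w^a-\nu^2}{1+w},\qquad \Phi(w)=\frac{4w^a-\nu^2}{2w^{a/2}(1+w)}.\tag{6}$$

Call $w$ *admissible* if $4w^a>\nu^2$. On the admissible range, $\sigma^*$ increases from 0 to $\infty$ with positive derivative.

The optimal stationary rate is $\Phi_{\rm opt}=\sup_w\Phi(w)$. It is infinite for $\alpha<2$, equals 2 for $\alpha=2$, and is finite and attained for $\alpha>2$. This is the optimum used by Arnold and MacLeod (2006). Their law for cumulative adaptation is $w=1$.

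## 3 Cumulative Step Length Adaptation

Cumulative step length adaptation is due to Ostermeier et al. (1994). Hansen (1998) places the useful values of $c$ between the orders $1/N$ and $1/\sqrt N$. We treat both ends of that range.

### 3.1 Algorithm

The search path $\mathbf s$ starts at zero. After each step,

$$\mathbf s'=(1-c)\mathbf s+\sqrt{\mu c(2-c)}\,\bar{\mathbf z},\qquad \sigma'=\sigma\exp\Big(\frac{\|\mathbf s'\|^2-N}{2DN}\Big).$$

We set $c=k\eta$ for a fixed $k\in(0,\infty)$, and use the label $k=\infty$ for $c=1/\sqrt N$. The damping is $D=\Delta/c$ with $\Delta\ge1$. Arnold and MacLeod (2006) consider $k=\infty$ and $\Delta=1$. No constant below depends on $\Delta$.

### 3.2 Analysis

**Limit equations.** Like Arnold and Beyer (2006), we describe the path by its length and its components in two directions. Let

$$\mathbf v=\frac{\mathbf s}{\bar c}\sqrt{\frac{c}{\mu(2-c)}},\quad A=v_1,\quad B=-\mathbf v\cdot\mathbf e_A,\quad h=\frac{\|\mathbf s\|^2}{N}-1,\quad \ell=\log\sigma^*.$$

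Then $\mathbf v'=(1-c)\mathbf v+c\bar{\mathbf z}/\bar c$ and $\|\mathbf v\|^2=c(1+h)/((2-c)\eta)$. With $\zeta=u\eta/\bar c$, expanding $\mathbf v'\cdot\mathbf x'_\perp$ and $\|\mathbf v'\|^2$ gives the exact recursions

$$\begin{aligned}
A'&=(1-c)A+c\bar z_1/\bar c,\\
(\varrho'/\varrho)B'&=(1-c)B-c\bar z_A/\bar c+(1-c)\zeta\,\mathbf v\cdot\bar{\mathbf z}_\perp+c\zeta\|\bar{\mathbf z}_\perp\|^2/\bar c,\\
h'&=(1-c)^2h+(2-c)g,\\
\ell'&=\ell+ch'/(2\Delta),
\end{aligned}\tag{7}$$

where

$$g=c\big(\mu\|\bar{\mathbf z}\|^2/N-1\big)+2(1-c)\eta\,\mathbf v\cdot\bar{\mathbf z}/\bar c.$$

For finite $k$, the limit equations in normalised time are

$$\begin{gathered}
\dot r=u^2/2-up,\qquad \dot A=k(q-A),\qquad \dot B=k(u-p-B)-u^2B/2,\\
\dot h=-2kh+4(Aq-Bp),\qquad \dot\ell=kh/(2\Delta).
\end{gathered}\tag{8}$$

For $k=\infty$ they are

$$\dot r=u^2/2-up,\qquad \dot\ell=(q^2+p^2-up)/\Delta.\tag{9}$$

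Write either system as $\dot\xi=F(\xi,\ell)$, $\dot\ell=G(\xi,\ell)/\Delta$, where $\xi=(r,A,B,h)$ or $\xi=r$. A right-continuous path is an *$\varepsilon$-solution on* a set $\mathcal K$ if

$$\Big|\xi(\tau_2)-\xi(\tau_1)-\int_{\tau_1}^{\tau_2}F\Big|\le\varepsilon,\qquad \Big|\ell(\tau_2)-\ell(\tau_1)-\frac1\Delta\int_{\tau_1}^{\tau_2}G\Big|\le\frac\varepsilon\Delta$$

whenever $\tau_1\le\tau_2\le\tau_1+1$ and the path lies in $\mathcal K$ before $\tau_2$. The next lemma follows the usual martingale approach to such approximations (see Darling and Norris, 2008).

**Lemma 3.** *Let $L=N^{1/20}$. Fix the initial state and a compact set $\mathcal K$ containing the unit ball around it. For large $N$, with probability at least $1-e^{-L}$, the first $e^L$ steps form an $N^{-1/10}$-solution on $\mathcal K$, and $x_1$ obeys $\dot x_1=\sigma^*q$ with the same accuracy. For $k=\infty$, this holds after an initial phase of $O(L\sqrt N)$ steps, during which $(r,\ell)$ and $x_1$ move by less than 1.*

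*Proof.* Call a step regular if

$$|\bar z_1|,|\bar z_A|\le L,\qquad |\mathbf v\cdot\bar{\mathbf z}_\perp|\le L\|\mathbf v\|,\qquad |\mu\|\bar{\mathbf z}\|^2-N|\le L\sqrt N.$$

By Eq. (2), an irregular step has conditional probability at most $Ce^{-L^2/C}$. By the Cauchy–Schwarz inequality, Eqs. (3) and (4) remain valid when irregular steps are discarded.

By Azuma's inequality, a sum of martingale differences bounded by numbers $b_i$ exceeds $L(\sum b_i^2)^{1/2}$ in absolute value with probability at most $2e^{-L^2/2}$. We apply it to increments that are set to zero at irregular steps and after leaving $\mathcal K$, and are then centred. Only $O(e^{2L})$ sums occur. So, with probability at least $1-e^{-L}$, all steps are regular and all these bounds hold.

*Finite $k$.* Here $\|\mathbf v\|=O(1)$ on $\mathcal K$, and regular increments of $\xi$ and $x_1$ are $O(L/N)$. Eqs. (5) and (7) give

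$$B'-B=c\Big(u-B-\frac{\bar z_A}{\bar c}\Big)-\frac{\eta u^2B}{2}+\zeta(\mathbf v\cdot\bar{\mathbf z}_\perp+B\bar z_A)+O(L^2N^{-3/2}).$$

The term with factor $\zeta$ has mean zero by the first claim of Lemma 2. Together with Eqs. (3), (4), and (7), this shows that $\xi$ has drift $\eta(F+O(N^{-1/5}))$. Likewise, $x_1$ has drift $\eta(\sigma^*q+O(N^{-1/5}))$. Over $O(N)$ steps the martingale terms are $O(L^2N^{-1/2})$. Finally, $\ell'-\ell=\eta(G+O(L/N))/\Delta$.

*The case $k=\infty$.* The argument for $r$ and $x_1$ is unchanged. While $|h|\le2$, we have $\|\mathbf v\|=O(N^{1/4})$ and $g=O(LN^{-3/4})$. By induction,

$$h_t=-(1-c)^{2t}+O(LN^{-1/4}).$$

Let $t_0=\lceil L/c\rceil$. In the first $2t_0$ steps, $r$ and $x_1$ move by $o(1)$, and $\ell$ moves by at most $1/4+o(1)$. After step $t_0$, both $r$ and $\ell$ move by $O(L^2N^{-1/4})=O(N^{-3/20})$ in any $t_0$ consecutive steps.

Since $|B|\le\|\mathbf v\|$, Eq. (7) gives

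$$B'=(1-c)B+c(u-\bar z_A/\bar c)+O(LN^{-3/4}).$$

Iterate this recursion and the one for $A$ over $t_0$ steps. The martingale terms are $O(L^2\sqrt c)$, so for $t\ge2t_0$,

$$A=q+O(N^{-3/20}),\qquad B=u-p+O(N^{-3/20}).$$

By Lemma 2, $\mathbf v\cdot\mathrm E\bar{\mathbf z}=A\,\mathrm E\bar z_1-B\,\mathrm E\bar z_A$. Hence $\mathrm Eg=2\eta(G+O(N^{-3/20}))$. Over $O(N)$ steps, $\sum g$ differs from the sum of its conditional means by $O(L^2N^{-1/4})$. Summing the recursion for $h$ gives $\sum ch'=\sum g+O(LN^{-1/4})$. This is the required estimate for $\ell$. ∎

**Stationary states.** Suppose that $\ell$ is frozen. Then $\dot r=u^2(1/2-\varrho^\alpha/S)$, and $\log(\varrho^\alpha/S)$ has derivative at least 1 in $r$. So $r$ tends monotonically and exponentially fast to the value determined by Eq. (6). Given $r$, the equations for $A$, $B$, and then $h$ are linear, with decay rates at least $k$.

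The frozen system thus has a unique equilibrium $\bar\xi(\ell)$, which is smooth in $\ell$. Uniformly on compact sets,

$$|\xi(\tau)-\bar\xi(\ell)|\le Ce^{-\tau/C}|\xi(0)-\bar\xi(\ell)|.\tag{10}$$

Put $H(\ell)=G(\bar\xi(\ell),\ell)$. For finite $k$, the frozen equilibrium has $u=2p$, $A=q$, and $B=kp/(k+2p^2)$. With Eq. (6), this gives

$$H=q^2-\frac{kp^2}{k+2p^2}=\frac{q^2\,\big(Q_k(w)-\nu^2\big)}{2w^{a-1}(1+w)(k+2p^2)},$$

where

$$Q_k(w)=4w^a-2kw^{a-1}(w^2-1).\tag{11}$$

The derivative $Q_k'(w)=2w^{a-2}\big(2aw-k(a+1)w^2+k(a-1)\big)$ changes sign exactly once. Hence $Q_k$ first increases and then decreases to $-\infty$. Moreover, $Q_k(1)=4$, and $Q_k(w)>\nu^2$ for admissible $w\le1$. Define

$$\nu_k^2=\max_{w\ge1}Q_k(w).$$

If $\nu>\nu_k$, then $H<0$ everywhere and Eq. (8) has no equilibrium. If $\nu<\nu_k$, let $w_+$ be the largest solution of

$$Q_k(w)=\nu^2.\tag{12}$$

It exceeds 1, is admissible, and satisfies $Q_k'(w_+)<0$. If $2<\nu<\nu_k$, there is one further admissible solution $w_-\in(1,w_+)$.

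Let $\sigma^*_\pm$ correspond to $w_\pm$ through Eq. (6), and put $\sigma^*_-=0$ if $\nu\le2$. For $k=\infty$ we have $H=q^2(1-w)$, so we put $\nu_\infty=2$, $w_+=1$, and $\sigma_-^*=0$.

Write $\varrho_+$ and $\ell_+$ for the values belonging to $w_+$. Whenever $\nu<\nu_k$,

$$H>0\ \text{ for }\sigma^*_-<\sigma^*<\sigma^*_+,\qquad H<0\ \text{ for }\sigma^*>\sigma^*_+,\qquad H'(\ell_+)<0.\tag{13}$$

**Theorem 1.** *Fix $\alpha>1$, $k\in(0,\infty]$, $0\le\nu<\nu_k$, and initial values $\varrho_0>0$ and $\sigma_0^*>\sigma_-^*$. There are constants $\Delta_0,N_0,C$, depending only on these quantities and on $\mu,\lambda$, with the following property. For $N\ge N_0$ and $\Delta\ge\Delta_0$, with probability at least $1-\exp(-N^{1/20})$, all $t\le\exp(N^{1/20})$ satisfy*

$$|\varrho_t-\varrho_+|+|\sigma_t^*-\sigma_+^*|\le C\big(e^{-\eta t/(C\Delta)}+N^{-1/10}\big),$$

$$\big|f(\mathbf x_t)-f(\mathbf x_0)-\Phi(w_+)\,\eta t\big|\le C\big(\Delta+N^{-1/10}\eta t\big).$$

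*The second bound also holds with $x_1$ in place of $f$. For $k=\infty$ one may take $\Delta_0=1$.*

The limiting progress rate $\Phi(w_+)$ does not depend on the damping. The choice $\Delta=\log N$ meets the damping hypothesis for every fixed instance once $N$ is large.

**Convergence.** The remaining ingredient is a separation of time scales in the manner of Tikhonov's theorem (see Khalil, 2002).

**Lemma 4.** *Let $\nu<\nu_k$, and let $\mathcal K_0$ be a compact set of states with $\sigma^*>\sigma_-^*$. There are a compact set $\mathcal K$ and constants $\Delta_0,\varepsilon_0,C>0$ such that the following holds for $\Delta\ge\Delta_0$ and $\varepsilon\le\varepsilon_0$. Every $\varepsilon$-solution on $\mathcal K$ starting in $\mathcal K_0$ stays in $\mathcal K$, and at time $\tau$ it is within $C(e^{-\tau/(C\Delta)}+\varepsilon)$ of $(\bar\xi(\ell_+),\ell_+)$. For $k=\infty$ one may take $\Delta_0=1$.*

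*Proof.* Choose a compact interval $J\subset(\log\sigma_-^*,\infty)$ whose interior contains $\ell_+$ and all initial values of $\ell$. Let $\chi(\ell)$ vanish at $\ell_+$, equal 1 at both ends of $J$, and be linear on each side of $\ell_+$. By Eq. (13), $H(\ell)/(\ell_+-\ell)$ lies between two positive constants on $J$.

Put $E=|\xi-\bar\xi(\ell)|$ and $E^*=1+\max_{\mathcal K_0}E$. By Eq. (10), there is a time $T$ after which every frozen solution with $\ell\in J$ and $E\le E^*$ has reduced $E$ by a factor of 4. Let $\mathcal K$ be a closed ball containing the unit neighbourhood of all these frozen trajectories.

Let subscript $j$ refer to time $jT$, and suppose that $\chi_j\le1$ and $E_j\le E^*$. Let $m$ be the largest deviation of $\ell$ from $\ell_j$ in the next period of length $T$, up to a possible exit from $\mathcal K$. Then $m=O(1/\Delta)$. By Gronwall's inequality, $\xi$ stays within $O(\varepsilon+m)$ of the frozen solution. So there is no exit if $\Delta$ is large and $\varepsilon$ is small.

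Throughout the period, $G=H(\ell_j)+O(E_j+\varepsilon+m)$. It follows that $m=O((\chi_j+E_j+\varepsilon)/\Delta)$ and

$$\ell_{j+1}=\ell_j+\frac{TH(\ell_j)+O(E_j+\varepsilon+\chi_j/\Delta)}{\Delta}.$$

For large $\Delta$ there are therefore constants $\gamma,C_1>0$ with

$$E_{j+1}\le\frac{E_j}2+C_1\Big(\frac{\chi_j}\Delta+\varepsilon\Big),\qquad \chi_{j+1}\le\Big(1-\frac{2\gamma}\Delta\Big)\chi_j+\frac{C_1(E_j+\varepsilon)}\Delta.\tag{14}$$

After enlarging $\Delta_0$, the quantity $\Lambda_j=\chi_j+4C_1E_j/\Delta$ satisfies $\Lambda_{j+1}\le(1-\gamma/\Delta)\Lambda_j+C\varepsilon/\Delta$. Hence

$$\Lambda_j\le(1-\gamma/\Delta)^j\Lambda_0+C\varepsilon.$$

Since $\max_{\mathcal K_0}\chi<1$, the conditions $\chi_j\le1$ and $E_j\le E^*$ persist by induction. The first inequality in Eq. (14) gives the corresponding decay of $E_j$. This proves the lemma for large $\Delta$.

Now let $k=\infty$ and $\delta=1/\Delta\in(0,1]$. Put

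$$W=u^2,\qquad P=\sqrt{\frac{w}{1+w}},\qquad M=W+\frac{\nu^2}{\varrho^2(1+w)}.$$

Dividing the vector field of Eq. (9) by $W$ preserves its trajectories and gives

$$\dot r=\frac12-\frac P{\sqrt M},\qquad \frac{\dot W}{W}=\frac{2\delta}M+\frac{2(1-\delta)P}{\sqrt M}-1.$$

We first show that trajectories are bounded. From $\dot W\le2\delta+2(1-\delta)\sqrt W-W$ we get $\limsup W<4$, so $r$ is bounded above. If $\nu=0$, then $\dot W\ge2\delta-W$. This keeps $W$ away from zero, and hence bounds $r$ below. If $\nu>0$, then $\dot r\ge1/2-\varrho^\alpha/\nu$ bounds $r$ below.

For $\nu>0$, the system extends smoothly to the invariant line $W=0$. Its only equilibrium there has $\varrho^\alpha=\nu/2<1$, and thus $M=4P^2<2$. At that point $W$ has growth rate $\delta(2/M-1)>0$. It is a saddle whose stable manifold is the line.

Every other point of the line has an unbounded backward orbit, and so lies in no compact limit set. The Butler–McGehee lemma (see Smith and Waltman, 1995) states that a compact limit set properly containing a hyperbolic equilibrium contains another point of its stable manifold. As a trajectory with $W>0$ cannot converge to the saddle, its limit set avoids the line.

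In the coordinates $(r,\log W)$ the divergence is negative, which excludes periodic orbits. The unique equilibrium with $W>0$ is a hyperbolic sink: its trace is negative, and its determinant has the sign of $\partial_rF\cdot H'(\ell_+)>0$. By the Poincaré–Bendixson theorem it attracts every trajectory.

For $\Delta$ in a compact interval and starting points in $\mathcal K_0$, this attraction is uniform. By Gronwall's inequality, an $\varepsilon$-solution enters a small neighbourhood of the sink in bounded time. There, each period of a suitable fixed length halves its distance from the sink, up to an error $O(\varepsilon)$. This covers the remaining values of $\Delta$. ∎

*Proof of Theorem 1.* Let $\mathcal K_0$ consist of the initial state if $k$ is finite, and be the unit ball around it if $k=\infty$. Lemmas 3 and 4 give the first bound. At the equilibrium, $\sigma^*q=\Phi(w_+)$. Summing $\dot x_1=\sigma^*q$ over unit time intervals gives the bound for $x_1$. The bound for $f$ follows because $\varrho_t$ is bounded. ∎

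Without noise, large damping is needed only in our proof that the equilibrium is reached. Its local stability does not require it.

**Proposition 1.** *If $\nu=0$ and $k<\infty$, the equilibrium of Eq. (8) is a hyperbolic sink for every $\Delta\ge1$.*

*Proof.* At the equilibrium, $p^2+q^2=1$, $Aq=Bp=q^2$, and $\theta:=2p^2>1$. Put $b=(\alpha-1)q^2$. Consider a perturbation proportional to $e^{z\tau}$, and let tildes denote relative changes. Linearising gives

$$\tilde p=b\tilde\varrho,\qquad \tilde q=-(\alpha-1)p^2\tilde\varrho,\qquad \tilde u=(b+z/\theta)\tilde\varrho,$$

$$(z+k)\tilde A=k\tilde q,\qquad (z+k+\theta)\tilde B=2k\tilde u-(k+\theta)\tilde p,$$

$$(z+2k)h=4q^2(\tilde A+\tilde q-\tilde B-\tilde p),\qquad z(\tilde u+\tilde\varrho)=kh/(2\Delta).$$

For an eigenvalue $z$ on the imaginary axis we must have $\tilde\varrho\ne0$, and elimination yields

$$z^2+\theta(1+b)z+\frac{2k}\Delta\left[\frac{\theta bp^2}{z+k}+\frac{\theta bq^2}{z+k+\theta}+\frac{2kq^2z}{(z+2k)(z+k+\theta)}\right]=0.$$

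This excludes $z=0$. For $z=i\omega\ne0$, put

$$U=\frac{2k\theta b}\Delta\left[\frac{p^2}{\omega^2+k^2}+\frac{q^2}{\omega^2+(k+\theta)^2}\right]\le\frac{2k\theta b}{\omega^2}.$$

The real part of the equation gives $\omega^2\ge kU$, so $U^2\le2\theta b$. Since $|(z+2k)(z+k+\theta)|\ge3k|\omega|$, the imaginary part gives $U\ge\theta(1+b)-4/9\ge\theta(b+5/9)$. Then $U^2\ge20\theta^2b/9>2\theta b$, a contradiction.

So no eigenvalue meets the imaginary axis for $\Delta\ge1$. For large $\Delta$ the equilibrium is attracting by Lemma 4, and the claim follows by continuity. ∎

### 3.3 Choice of the Cumulation Parameter

For $k=\infty$, Theorem 1 gives the known rate $\Phi(1)=1-\nu^2/4$. Finite values of $k$ improve on it as follows.

**Corollary 1.** *The rate $\Phi(w_+)$ and the threshold $\nu_k$ in Theorem 1 have these properties.*

1. *If $\nu=0$, then $w_+=(1+\sqrt{1+k^2})/k$. The choice $k=8/15$ gives $\Phi(w_+)\ge\frac45\Phi_{\rm opt}$ for all $\alpha\ge2$, and no other $k$ does.*
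2. *For every $\alpha>2$ and $\nu\ge0$, there is a finite $k$ with $\nu<\nu_k$ and $\Phi(w_+)=\Phi_{\rm opt}$. For $\nu=0$ it is $k=\alpha(\alpha-2)/(2\alpha-2)$.*
3. *We have $\nu_k>2$ exactly when $k<a$. For $k\le1$, $\nu_k\ge\sqrt2\,k^{-a/2}$.*
4. *For $1<\alpha\le2$ and every $\nu\ge0$, $\Phi(w_+)\to\Phi_{\rm opt}$ as $k\to0$.*

*Proof.* (1) For $\nu=0$, Eq. (12) reads $kw^2-2w-k=0$, and $k=8/15$ gives $w_+=4$. Since $\Phi(w)=2w^{a/2}/(1+w)$, the function $\log\Phi(w)$ is affine in $a$. Therefore $\log(\Phi(w)/\Phi_{\rm opt})$ is concave in $a\in[1,2]$.

The ratio is $2\sqrt w/(1+w)$ at $a=1$ and $w/(1+w)$ at $a=2$. Both equal $4/5$ when $w=4$, which proves the bound. If $w<4$, the bound fails at $\alpha=2$. If $w>4$, it fails for large $\alpha$, because $\Phi_{\rm opt}\ge1$.

(2) Let $w$ maximise $\Phi$, and put $m=1-\nu^2/(4w^a)\in(0,1]$. The condition $\Phi'(w)=0$ is

$$\frac am-\frac a2=\frac w{1+w}.$$

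It implies $w>1$ and $a/m<1+a/2$. Choose $k=2mw/(w^2-1)$. Then $Q_k(w)=\nu^2$, and

$$\frac{wQ_k'(w)}{4w^a}=a(1-m)-\frac k2\Big(w+\frac1w\Big)<a(1-m)-m<0.$$

Hence $\nu<\nu_k$ and $w=w_+$. For $\nu=0$ we have $w=\alpha/(\alpha-2)$, which gives the stated $k$.

(3) Use $Q_k'(1)=4(a-k)$ and $Q_k(1/k)\ge2k^{-a}$.

(4) The last inequality gives $w_+>1/k$ for small $k$. For $\alpha\le2$, $\Phi(w)\to\Phi_{\rm opt}$ as $w\to\infty$. ∎

On the noise-free parabolic ridge, the rate is $1-k+\sqrt{1+k^2}$. On that ridge, $k=8/15$ raises the noise-free rate from 1 to 1.6 and the noise threshold from 2 to about 3.3. This choice optimises the worst case over $\alpha$. For large $\alpha$ without noise it is slower than $k=\infty$.

## 4 Arbitrary Step Length Rules

The value $\Phi_{\rm opt}$ compares constant step lengths only. We now allow any rule that chooses $\sigma_t>0$ before step $t$ from the history of the run. The rule may even know $f$.

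**Theorem 2.** *Fix $\alpha\ge2$, $\nu\ge0$, and $\delta>0$. There are $N_0$ and $C$ such that, for $N\ge N_0$ and $\varrho_0>0$, every rule satisfies*

$$f(\mathbf x_t)\le(\mathbf x_0)_1+C(1+|\log\varrho_0|)+(\Phi_{\rm opt}+\delta)\eta t+\sum_{i<t}M_i\qquad\text{for all }t,$$

*where, given the past, $M_i$ has mean zero and variance at most $C(\sigma_i^2+1/N)$. In particular:*

- *if all $\mathrm E\sigma_t$ are finite, then $\limsup_t\mathrm Ef(\mathbf x_t)/(\eta t)\le\Phi_{\rm opt}+\delta$;*
- *if $\sigma_t$ is bounded, then $\limsup_tf(\mathbf x_t)/(\eta t)\le\Phi_{\rm opt}+\delta$ almost surely.*

*Proof.* We construct a function $V$ such that $x_1-V(r)$ has drift at most $(\Phi_{\rm opt}+\delta)\eta$ in every state.

*Axial progress.* The vector field $\mathbf e_1+\mathbf y_\perp/\|\mathbf y_\perp\|^\alpha$ is orthogonal to $\nabla f(\mathbf y)$. Its divergence with respect to $\mathbf z$ is $\sigma(N-1-\alpha)/\|\mathbf y_\perp\|^\alpha$. Let $\psi$ be a bounded smooth function of an offspring's observed fitness. Gaussian integration by parts gives

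$$\mathrm E[\psi z_1]=\mathrm E[\psi\,\Xi],\qquad \Xi=\frac{\varrho z_A-\sigma(\|\mathbf z_\perp\|^2-N+1+\alpha)}{\|\mathbf y_\perp\|^\alpha}.$$

There is no boundary term at the axis when $N>\alpha+1$. By approximation, the identity extends to bounded measurable $\psi$.

Take for $\psi$ the probability that the offspring is selected, given its observed fitness. Then $\mathrm E\bar z_1$ equals the expected average of $\Xi$ over the selected offspring. By Lemma 1, $\mathrm E|\Xi|\le C\hat\varrho^{1-\alpha}$. Since $\alpha\ge2$,

$$\sigma\,\mathrm E\bar z_1\le C\sigma\min(1,\hat\varrho^{1-\alpha})\le C\sigma/\hat\varrho.\tag{15}$$

If $u\le K$, Lemma 1 also gives $|\varrho^{\alpha-1}\Xi-z_A|_2=O(N^{-1/2})$. The error in the first formula of Eq. (3) thus improves to $O(\min(1,\varrho^{1-\alpha})N^{-1/5})$. Consequently, uniformly in $\varrho$,

$$\sigma\,\mathrm E\bar z_1=\eta\big(\sigma^*q+O(N^{-1/5})\big)\qquad(u\le K).\tag{16}$$

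*A multiplier.* We claim that there is a smooth function $\beta(r)>0$, constant near each of $\pm\infty$, such that

$$\sigma^*q+\beta(r)\,(up-u^2/2)\le\Phi_{\rm opt}+\delta/2\qquad\text{for all }\varrho,\sigma^*.\tag{17}$$

Fix $\varrho$ and put $X=\sigma^{*2}$. The function $\sigma^*q=X/\sqrt{X(1+w)+\nu^2}$ is increasing and concave in $X$. The bracket equals $\varrho^{\alpha-2}\sigma^*q-X/(2\varrho^2)$ and is also concave.

If $2\varrho^\alpha>\nu$, the bracket has a positive zero with negative slope. Choose $\beta>0$ so that the left side of Eq. (17) is stationary there. Its maximum is then $\Phi(w)$. If $2\varrho^\alpha\le\nu$, the bracket is negative for all $X>0$, and the supremum of the left side tends to zero as $\beta\to\infty$. In both cases, by continuity, a single value of $\beta$ works in a neighbourhood of $\varrho$.

For small $\varrho$, the value $\beta=1$ works, because the left side is at most $(\varrho+\varrho^{\alpha-1})^2/2$. For large $\varrho$, use the bound $(\varrho^{2-\alpha}+\beta)^2/(2\beta)$, with $\beta=1$ if $\alpha=2$ and $\beta=\Phi_{\rm opt}$ if $\alpha>2$. As Eq. (17) is affine in $\beta$, a finite partition of unity proves the claim.

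*The drift.* Let $V(r)=\int_0^r\beta$. For $u\le K$ and large $N$, Eqs. (4), (16), and (17) bound the drift of $x_1-V(r)$ by $(\Phi_{\rm opt}+\delta)\eta$.

For $u>K$, put $\hat\zeta=\sigma/\hat\varrho$. We have

$$V(r')-V(r)\ge(\min\beta)\log\frac{\hat\varrho}{\varrho}-(\max\beta)\Big|\log\frac{\varrho'}{\hat\varrho}\Big|,\qquad \log\frac{\hat\varrho}{\varrho}\ge\frac{(N-1)\hat\zeta^2}{2\mu}.$$

By Lemma 1 and Eq. (15), the drift is at most $C\hat\zeta-N\hat\zeta^2/C$, with $C$ independent of $K$. Now $\hat\zeta$ increases with $u$, and $N\hat\zeta\to K\mu\bar c$ at $u=K$. The drift is therefore negative if first $K$ and then $N$ are chosen large.

Let $M_i$ be the centred increment of $x_1-V(r)$. Eq. (2) and Lemma 1 bound its conditional variance by $C(\sigma_i^2+1/N)$. The main inequality follows from $f\le x_1-V(r)+C$. The two consequences follow by taking expectations and from the strong law for martingales. ∎

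For $\alpha>2$, the rate in part 2 of Corollary 1 thus matches an upper bound that holds for all rules.

## 5 Hierarchically Organised Strategies

Hierarchically organised strategies were proposed for ridges by Herdy (1992). The version of Arnold and MacLeod (2006) keeps the step length constant within each isolation period, and its predicted rate is at most $\Phi_{\rm opt}$. Theorem 2 does not cover strategies that discard entire runs, and we show that they can be much faster.

The idea of perturbing, reoptimising, and keeping the better point comes from iterated local search (see Lourenço et al., 2003). On a ridge, a run with very long steps causes a large random displacement along the axis. Cooling returns the run to the crest, and the upper level keeps the favourable displacements.

### 5.1 Algorithm

We return to the units of Eq. (1). Let $m_j=\lceil e^{\sqrt j}\rceil$. Isolation period $j=1,2,\dots$ has two parts.

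1. From the current search point $\mathbf x$, run the $(\mu/\mu,\lambda)$-ES for $m_j+1$ stages of $j$ steps each. The stages use the mutation strengths $2^{m_j},2^{m_j-1},\dots,1$.
2. Evaluate $\mathbf x$ and the final point of the run. The one with the better observed fitness becomes the search point.

The strategy uses only isotropic mutations and comparisons. It needs no knowledge of $\alpha$, $d$, or $\sigma_\epsilon$.

### 5.2 Analysis

In this section $N$ is fixed, and constants may depend on it.

**Theorem 3.** *Let $N\ge2$, $\alpha\ge1$, $d>0$, and $\sigma_\epsilon\ge0$. Let $\mathbf X_t$ be the upper level search point after a total of $t$ lower level steps. There is a constant $C$ such that, from any starting point, almost surely*

$$f(\mathbf X_t)\ge\exp\Big(\frac{t}{C\log^4t}\Big)\qquad\text{for all large }t.$$

*Proof.* *Return to the crest.* Put $Z=R/\sigma$, and consider states with $\sigma\ge1$ and $Z\to\infty$. In these states, $g=\alpha dR^{\alpha-1}\ge\alpha d$. An offspring's observed fitness gain, divided by $\sigma g$, is

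$$z_A+\frac{z_1}{g}+\frac{\sigma_\epsilon z_\epsilon}{\sigma g}+o(1).$$

Also $Z'-Z=-\bar z_A+o(1)$ and $|Z'-Z|\le\|\bar{\mathbf z}\|$. Dominated convergence gives, uniformly in $\sigma\ge1$,

$$\limsup_{Z\to\infty}\mathrm E[Z'-Z]\le-\frac{\bar c\,\alpha d}{\sqrt{1+\alpha^2d^2+\sigma_\epsilon^2}}<0.$$

We pass to exponential moments, as in Hajek (1982). By Eq. (2), $\|\bar{\mathbf z}\|$ has uniformly bounded exponential moments. So there are $\theta,\kappa>0$ such that, in every state with $\sigma\ge1$,

$$\mathrm Ee^{\theta Z'}\le e^{-2\kappa}e^{\theta Z}+C.$$

By iteration and Markov's inequality, a stage of $j$ steps that starts with $\theta Z\le2\kappa j$ ends with $\theta Z\le\kappa j$, except with probability $Ce^{-\kappa j}$. Halving $\sigma$ doubles $Z$, so the next stage again meets the starting condition.

The total length of all steps before period $j$ has expectation at most $Cj^22^{m_{j-1}}$. Hence period $j$ starts with $Z>1$ with probability at most $Cj^22^{m_{j-1}-m_j}$. These probabilities are summable, as are the numbers $(m_j+1)e^{-\kappa j}$. By the Borel–Cantelli lemma, almost surely the run of period $j$ ends with $R\le\kappa j/\theta$ for all large $j$.

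*Axial displacement.* Write the observed fitness of offspring $i$ as $\sigma z_1^{(i)}+b_i$, where $b_i$ does not involve the axial mutation components. Let $I$ be the selected set, and let $I_0$ index the $\mu$ largest $b_i$. Then

$$\sum_I(\sigma z_1^{(i)}+b_i)\ge\sum_{I_0}(\sigma z_1^{(i)}+b_i),\qquad \sum_{I_0}b_i\ge\sum_Ib_i.$$

It follows that $\bar z_1\ge\mu^{-1}\sum_{I_0}z_1^{(i)}$. Given the past and the $b_i$, the right side is normal with mean zero and variance $1/\mu$. These lower bounds are therefore independent from step to step.

The mutation strengths are deterministic. So the axial displacement of the run in period $j$ is at least $\Gamma_j$, where the $\Gamma_j$ are independent centred normal variables with variances at least $j4^{m_j}/\mu$. Call period $j$ successful if $\Gamma_j\ge2^{m_j}$. For large $j$ this has probability at least $1/3$. Since $\sum_J(2/3)^{\sqrt J}<\infty$, almost surely every large $J$ has a successful period $j\in[J-\sqrt J,J]$. That period has $m_j\ge e^{\sqrt J-1}$.

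*Upper level selection.* Almost surely, for all large $j$, the two noise terms in the comparison of period $j$ differ by at most $j$. The retained point then falls short of the better one by at most $j$. The total loss of this kind in $J$ periods is $O(J^2)$.

Because $x_1\ge f(\mathbf x)$, the run of a late successful period gains at least $2^{m_j}-d(\kappa j/\theta)^\alpha$ in fitness. After $J$ periods, the fitness is thus at least

$$2^{\exp(\sqrt J-1)}-O(J^{\alpha+2}).$$

If exactly $J$ periods are complete at step $t$, then $e^{\sqrt J}\le t\le CJ^2e^{\sqrt J}$. Hence $J\le\log^2t$ and $e^{\sqrt J}\ge t/(C\log^4t)$, which proves the theorem. ∎

In high dimension and for $\alpha>1$, only the logarithmic factor in the exponent can be improved.

**Proposition 2.** *Let $\alpha>1$ and let $N$ be large. Suppose that a strategy repeatedly picks a previously generated search point and a mutation strength, and applies one step of the $(\mu/\mu,\lambda)$-ES. Almost surely, all search points generated within $t$ steps have fitness at most $\exp(O(t))$.*

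*Proof.* Use the units of Section 2.2. By Lemma 1 and Eq. (2), $|\log(\varrho'/\hat\varrho)|$ and $|\bar z_1|$ have bounded conditional second moments. Almost surely, their sums over the first $t$ steps are at most $Ct$ for large $t$.

Since $\hat\varrho\ge\max(\varrho,\sigma)$, every mutation strength in the ancestry of a point at distance $\varrho$ is at most $e^{Ct}\varrho$. The fitness of that point is at most $(\mathbf x_0)_1+Cte^{Ct}\varrho-\varrho^\alpha/\alpha$. Maximising over $\varrho$ gives the claim. ∎

## 6 Summary and Conclusions

The results change the comparison made by Arnold and MacLeod (2006) in three ways.

**Cumulative step length adaptation** obeys the law $Q_k(w)=\nu^2$ for $c\propto1/N$, under the hypotheses of Theorem 1. The 50% worst case and the noise threshold 2 belong to short search paths. A long path raises the noise-free worst case over $\alpha\ge2$ to 80%. With tuning, it attains the optimum for $\alpha>2$ and tolerates any prescribed noise strength.

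**Arbitrary rules for one population** cannot exceed the optimal stationary rate in expected fitness gain when $\alpha\ge2$ and $N\to\infty$.

**Hierarchically organised strategies** are not bound by that rate. With cooling inside growing isolation periods, their fitness grows almost exponentially. This relies on the ridge being straight and unbounded.

Several questions remain. For finite $k$ we have not proved that the stationary state is reached with the usual damping $D=1/c$. Proposition 1 gives only its local stability, and only without noise. Theorem 1 covers a finite horizon, and neither it nor Theorem 2 has an explicit $N_0$, so the size of the gains in moderate dimension is still to be determined. Mutative self-adaptation, two-point adaptation, and covariance matrix adaptation also await rigorous performance laws on these ridges.

## References

Arnold, D. V. (2006). Cumulative step length adaptation on ridge functions. In *Parallel Problem Solving from Nature — PPSN IX*, pages 11–20. Springer.

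Arnold, D. V. and Beyer, H.-G. (2006). Evolution strategies with cumulative step length adaptation on the noisy parabolic ridge. Technical Report CS-2006-02, Dalhousie University.

Arnold, D. V. and MacLeod, A. (2006). Step length adaptation on ridge functions. Technical Report CS-2006-08, Dalhousie University.

Beyer, H.-G. (2001). On the performance of $(1,\lambda)$-evolution strategies for the ridge function class. *IEEE Transactions on Evolutionary Computation*, 5(3):218–235.

Beyer, H.-G. and Hellwig, M. (2012). Mutation strength control by meta-ES on the sharp ridge. In *Proceedings of GECCO 2012*. ACM.

Chotard, A., Auger, A., and Hansen, N. (2012). Cumulative step-size adaptation on linear functions. arXiv:1212.0139.

Darling, R. W. R. and Norris, J. R. (2008). Differential equation approximations for Markov chains. *Probability Surveys*, 5:37–79.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

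Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525.

Hansen, N. (1998). *Verallgemeinerte individuelle Schrittweitenregelung in der Evolutionsstrategie*. Mensch & Buch Verlag.

Herdy, M. (1992). Reproductive isolation as strategy parameter in hierarchically organized evolution strategies. In *Parallel Problem Solving from Nature — PPSN II*, pages 207–217. Elsevier.

Khalil, H. K. (2002). *Nonlinear Systems*. Third edition. Prentice Hall.

Lourenço, H. R., Martin, O. C., and Stützle, T. (2003). Iterated local search. In *Handbook of Metaheuristics*. Kluwer.

Meyer-Nieberg, S. (2007). *Self-Adaptation in Evolution Strategies*. Dissertation, Universität Dortmund.

Ostermeier, A., Gawelczyk, A., and Hansen, N. (1994). Step-size adaptation based on non-local use of selection information. In *Parallel Problem Solving from Nature — PPSN III*, pages 189–198. Springer.

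Oyman, A. I. and Beyer, H.-G. (2000). Analysis of the $(\mu/\mu,\lambda)$-ES on the parabolic ridge. *Evolutionary Computation*, 8(3):267–289.

Smith, H. L. and Waltman, P. (1995). *The Theory of the Chemostat*. Cambridge University Press.

Touré, C., Auger, A., and Hansen, N. (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86. arXiv:2107.08847.
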